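# How Much Does Momentum Help in Stochastic Approximation? A Sharp Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Under persistent noise, momentum is widely held to be no better than a rescaled step size. We show that it can reduce the number of samples by the full square root of the condition number, however small the target error $\epsilon$ is. We first find the exact asymptotic sample complexity of optimally tuned constant-parameter SGD and momentum methods, for every stable linear stochastic approximation with a fixed noise covariance. In dimension $d$ and at condition number $\kappa$, the largest possible speed-up has order $\min\{d,\sqrt\kappa\}$. It never exceeds $2d$, and it comes arbitrarily close to $2d-4$ with standard Gaussian noise. For every quadratic objective, we determine the speed-up for each linear functional of the minimizer, up to universal constants. Finally, momentum can change the exponent of $\epsilon$: on the three-dimensional grid with one reward, TD(0) needs $\tilde\Theta(\epsilon^{-2})$ iterations, while TD(0) with heavy ball momentum needs $\tilde\Theta(\epsilon^{-3/2})$.

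## 1 Introduction

With exact gradients, the methods of Polyak (1964) and Nesterov (1983) minimize a quadratic of condition number $\kappa$ about $\sqrt\kappa$ times faster than gradient descent. Their noisy versions are Stochastic Heavy Ball (SHB) and Accelerated Stochastic Gradient (ASG). Whether these keep any advantage over Stochastic Gradient Descent (SGD) once noise dominates has long been debated.

Most of the evidence says that they do not. For small steps, momentum behaves like SGD with a larger step (Yuan et al., 2016; Wang et al., 2024; Lee et al., 2026). On quadratics with isotropic noise, a faster decay of the bias is paid for by a larger variance (Mohammadi et al., 2022). There are also least squares problems on which no tuning of SHB accelerates (Kidambi et al., 2018).

Ganesh et al. (2021) posed the question in terms of sample complexity. They studied linear stochastic approximation with a possibly non-symmetric matrix with real positive eigenvalues. Their lower bound for SHB and ASG matches an upper bound for SGD, and they concluded that momentum does not help.

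The positive results concern other regimes. They use modified algorithms (Jain et al., 2018), need small noise or large batches (Lee et al., 2026), or shorten a transient without changing the leading statistical error (Suvorikova et al., 2026).

**Research Gap.** The bounds of Ganesh et al. agree only up to factors that depend on the eigenvectors and the noise covariance. The small-step comparisons exclude the classical tuning $1-\eta\asymp\sqrt{\alpha\mu}$, where $\eta$ is the momentum, $\alpha$ the step size and $\mu$ the smallest eigenvalue. Neither tells us how many samples momentum can save on a given problem.

**Key Contribution.** We determine this saving, and it is unbounded.

- Theorem 2.1 gives the optimal sample complexity, with its leading constant, for every stable matrix.
- Theorem 2.2 shows exactly which coordinates of a quadratic problem benefit, and by how much.
- Theorem 2.3 shows that the largest speed-up in mean squared error has order $\min\{d,\sqrt\kappa\}$. The examples satisfy all the assumptions of Ganesh et al.
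- Theorem 2.4 gives a standard temporal difference (TD) learning problem on which plain SHB improves the power of $\epsilon$.

The mechanism is dispersion. Under SGD, nearby eigenmodes respond to a noise impulse in phase, so their errors add up. Under SHB, they oscillate at different frequencies and soon fall out of phase. The variance of each mode stays the same, so an analysis that treats one eigenvalue at a time cannot see the gain.

## 2 Main Results

We use the iteration of Ganesh et al.,

$$x_{n+1}=x_n+\alpha(b-Ax_n+M_{n+1})+\eta(I-\alpha\beta A)(x_n-x_{n-1}),\qquad x_{-1}=x_0, \tag{1}$$

with constants $\alpha>0$ and $\beta,\eta\in[0,1]$. The choices $\eta=0$, $\beta=0$ and $\beta=1$ give SGD, SHB and ASG, respectively.

**Assumption 1.** Every eigenvalue of $A\in\mathbb R^{d\times d}$ has a positive real part.

**Assumption 2.** $(M_n)$ is a martingale difference sequence with $\mathbb E[M_nM_n^T]=\Sigma$ for all $n$.

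Let $x^*=A^{-1}b$, let $\mu$ be the smallest real part of an eigenvalue, and let $\kappa=\|A\|/\mu$. We write $\asymp$ for equality up to universal constants, and $\sim$ when a ratio tends to one.

We consider two errors. Both are taken in the worst case over $\|x_0-x^*\|\le1$.

- **(E) Euclidean error.** Here $\Sigma\succ0$ is fixed, and $\mathcal E_n=\sup\mathbb E\|x_n-x^*\|^2$.
- **(D) Directional error.** Here $A$ is symmetric, $v$ is a unit vector, and $\mathcal E_n=\sup\mathbb E(v^T(x_n-x^*))^2$. The supremum also runs over all $\Sigma$ with $\operatorname{tr}\Sigma\le K$, for a fixed $K>0$.

Eigenspaces orthogonal to $v$ do not affect (D). In that case we discard them before defining $\mu$ and the quantities below.

**Definition 1 (Sample complexity).** The sample complexity of a tuning is the least $N$ such that $\mathcal E_n\le\epsilon$ for all $n\ge N$. Its minimum over all $(\alpha,\beta,\eta)$ is $N_{\rm mom}(\epsilon)$. Its minima subject to $\beta=0$ and to $\eta=0$ are $N_{\rm SHB}(\epsilon)$ and $N_{\rm SGD}(\epsilon)$.

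For a *mass* $m\ge0$, define the decay rate

$$r(m)=\min\{-\operatorname{Re}\zeta:\ m\zeta^2+\zeta+\lambda=0\text{ for some eigenvalue }\lambda\text{ of }A\}.$$

Thus $r(0)=\mu$. Call $m$ *admissible* if $r(m)>0$. For such $m$, put

$$\Pi_m(A,\Sigma)=\frac1{2\pi}\int_{\mathbb R}R_m(\omega)\,\Sigma\,R_m(\omega)^*\,d\omega,\qquad R_m(\omega)=(A+i\omega-m\omega^2)^{-1}.$$

Let $V(m)=\operatorname{tr}\Pi_m(A,\Sigma)$ under (E), and $V(m)=K\|\Pi_m(A,vv^T)\|$ under (D).

**Theorem 2.1 (Exact sample complexity).** Suppose Assumptions 1 and 2 hold. Under either error, as $\epsilon\to0$,

$$N_{\rm SGD}(\epsilon)\sim\frac{V(0)}{2\mu}\,\frac{\log(1/\epsilon)}{\epsilon},\qquad 
N_{\rm mom}(\epsilon)\sim N_{\rm SHB}(\epsilon)\sim\Big(\inf_{m\text{ admissible}}\frac{V(m)}{2r(m)}\Big)\frac{\log(1/\epsilon)}{\epsilon}.$$

In particular, the *speed-up* due to momentum is well defined:

$$S:=\lim_{\epsilon\to0}\frac{N_{\rm SGD}(\epsilon)}{N_{\rm mom}(\epsilon)}=\sup_{m\text{ admissible}}\frac{r(m)}{\mu}\,\frac{V(0)}{V(m)}. \tag{2}$$

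We first evaluate it for quadratic optimization. Let $v_i$ be the coordinates of $v$ in an orthonormal eigenbasis of $A$, and let $w_i=v_i^2/\lambda_i$. Define

$$B_{\rm SGD}=\max_{j\ge0}\sum_{i:\ 2^j\le\lambda_i/\mu<2^{j+1}}w_i,\qquad 
B_{\rm mom}=\max_{j\ge1}\sum_{i:\ j^2\le\lambda_i/\mu<(j+1)^2}w_i .$$

**Theorem 2.2 (Quadratic optimization).** Under (D), for all sufficiently small $\epsilon$,

$$N_{\rm SGD}(\epsilon)\asymp\frac{KB_{\rm SGD}}{\mu}\,\frac{\log(1/\epsilon)}\epsilon,\qquad 
N_{\rm mom}(\epsilon)\asymp\frac{KB_{\rm mom}}{\mu}\,\frac{\log(1/\epsilon)}\epsilon .$$

SHB attains the second bound with $\eta=1-2\sqrt{\alpha\mu}$.

**Remark 1.** SGD pays for the weight of an entire octave of the spectrum. Momentum pays only for a window of width about $\sqrt{\lambda\mu}$ around $\lambda$. For example, let $A$ be the second-difference matrix and let $v=e_1$. Then $S\asymp d\asymp\sqrt\kappa$ (Appendix C).

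We now turn to the Euclidean error, which is the one used by Ganesh et al.

**Theorem 2.3 (Largest possible speed-up).** Under (E), the following hold.

1. Every problem satisfies $S\le\min\{2d,\,C\sqrt\kappa\}$, with $C$ universal. If $A$ is symmetric, then $S=2$.
2. Let $A$ be tridiagonal, with subdiagonal $-\frac12$, diagonal $2$ and superdiagonal $-2$. Let $\Sigma=\operatorname{diag}(16^{-j})_{j=1}^d$. Then $S\asymp d\asymp\sqrt\kappa$.
3. Let $d\ge3$ and $\Sigma=I$. The supremum of $S$ over matrices with distinct positive eigenvalues is at least $2d-4$.

Consequently, over problems of dimension at most $d$ and condition number at most $\kappa$,
$$\sup S\asymp\min\{d,\sqrt\kappa\}.$$

**Remark 2.** The bound $2d$ also holds under (D). Hence no example of small dimension can reveal a large benefit of momentum at small $\epsilon$.

Without a spectral gap, the relevant condition number grows as $\epsilon$ decreases, and the speed-up becomes a power of $\epsilon$. We show this for TD learning (Sutton, 1988), with its actual state-dependent noise.

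Consider the simple random walk on $\mathbb Z^\ell$, $\ell\ge3$, with no discounting. The reward is one at the origin and zero elsewhere, so the value $x^*(s)$ is the expected number of visits to the origin. Synchronous TD(0) with heavy ball momentum starts from $x_{-1}=x_0=0$ and sets

$$x_{n+1}(s)=x_n(s)+\alpha\big(\mathbf 1_{s=0}+x_n(s')-x_n(s)\big)+\eta\big(x_n(s)-x_{n-1}(s)\big). \tag{3}$$

Here $s'$ is a uniformly random neighbour of $s$, drawn independently for each $s$ and $n$. Every iterate has finite support. We apply Definition 1 with $\mathcal E_n=\sup_s\mathbb E(x_n(s)-x^*(s))^2$, so that $N_{\rm SGD}$ refers to plain TD(0).

**Theorem 2.4 (A better exponent).** Let $H=\epsilon^{-1/(\ell-2)}$. There are $c,C>0$, depending only on $\ell$, such that for all sufficiently small $\epsilon$,

$$c\,\frac H\epsilon\le N_{\rm SGD}(\epsilon)\le C\,\frac H\epsilon\log\frac1\epsilon,\qquad 
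c\,\frac{\sqrt H}\epsilon\le N_{\rm SHB}(\epsilon)\le C\,\frac{\sqrt H}\epsilon\log\frac1\epsilon .$$

For $\ell=3$, these are $\tilde\Theta(\epsilon^{-2})$ and $\tilde\Theta(\epsilon^{-3/2})$.

**Remark 3.** As in Ganesh et al., all comparisons concern the iterates of constant-parameter methods. We do not claim that momentum beats iterate averaging, whose asymptotic covariance is optimal (Polyak and Juditsky, 1992).

## 3 Proof Outline

This section states the key lemmas and explains how they are used. Appendices B–D complete the proofs of the theorems, and Appendix E proves the lemmas. Throughout, we write

$$\gamma=1-\eta,\qquad a=\alpha/\gamma,\qquad \hat m=\alpha/\gamma^2 .$$

We call $a$ the effective step size and $\hat m$ the mass of the tuning.

### 3.1 Proof Outline for Theorem 2.1

Put $\eta'=\eta(1-\alpha\beta\lambda)$. Let the polynomials $p_n(\lambda)$ and $h_n(\lambda)$ solve

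$$u_{n+1}=(1+\eta'-\alpha\lambda)u_n-\eta'u_{n-1},\qquad p_{-1}=p_0=1,\quad h_{-1}=0,\quad h_0=\alpha. \tag{4}$$

Then $x_n-x^*=p_n(A)(x_0-x^*)+\sum_{k=1}^nh_{n-k}(A)M_k$. Martingale differences are orthogonal, so

$$\mathcal E_n=\mathrm{bias}_n^2+\Phi\Big(\sum_{j<n}h_j(A)\,\Sigma_0\,h_j(A)^T\Big). \tag{5}$$

Under (E), $\mathrm{bias}_n=\|p_n(A)\|$, $\Phi=\operatorname{tr}$ and $\Sigma_0=\Sigma$. Under (D), $\mathrm{bias}_n=\|p_n(A)v\|$, $\Phi=\|\cdot\|$ and $\Sigma_0=Kvv^T$. In both cases, $V(m)=\Phi(\Pi_m(A,\Sigma_0))$.

The parameters may depend on $\epsilon$ in any way. The next lemma shows that every competitive tuning has a small effective step size and a bounded mass.

**Lemma 1.** Let $\epsilon\to0$ along a sequence, and take tunings with sample complexity $N=O(\epsilon^{-1}\log(1/\epsilon))$. Then $a=O(\epsilon)$. Along a subsequence, $\hat m$ converges to an admissible $m$, and
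$$Na\ge(1-o(1))\,\frac{\log(1/\epsilon)}{2r(m)}.$$

Appendix B shows that the limiting variance is then at least $a(V(m)-o(1))$, and that SHB attains both bounds.

### 3.2 Proof Outline for Theorem 2.2

**Lemma 2.** For admissible $m$, the matrix $\Pi=\Pi_m(A,\Sigma)$ satisfies

$$A\Pi+\Pi A^T+\frac m2\big(A^2\Pi-2A\Pi A^T+\Pi(A^T)^2\big)=\Sigma. \tag{6}$$

Moreover, $r(m)\le\min\{2\mu,\sqrt{\mu/m}\}$. If all eigenvalues are real, then $m_*=1/(4\mu)$ satisfies $r(m_*)=2\mu$.

For diagonal $A$, equation (6) reads

$$\Pi_{ij}=\frac{\Sigma_{ij}}{\lambda_i+\lambda_j+\frac m2(\lambda_i-\lambda_j)^2}. \tag{7}$$

Thus mass leaves the diagonal unchanged and suppresses the correlations between modes. The next lemma measures this effect.

**Lemma 3.** For every symmetric $A\succ0$, unit vector $v$ and $m\ge0$, with $C$ universal,

$$\|\Pi_0(A,vv^T)\|\asymp B_{\rm SGD},\qquad 
\|\Pi_{m_*}(A,vv^T)\|\le CB_{\rm mom},\qquad 
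\|\Pi_m(A,vv^T)\|\ge\frac{B_{\rm mom}}{5(1+\sqrt{m\mu})}.$$

Lemma 2 gives $(1+\sqrt{m\mu})\,r(m)\le3\mu$. Hence $V(m)/r(m)\ge KB_{\rm mom}/(15\mu)$ for every $m$, and $m_*$ attains this order. Since $\hat m=m_*$ means $\eta=1-2\sqrt{\alpha\mu}$, Theorem 2.2 follows from Theorem 2.1 and the tuning in Appendix B.

### 3.3 Proof Outline for Theorem 2.3

The upper bound rests on two comparisons that hold for every stable matrix.

**Lemma 4.** For admissible $m$ and every $\Sigma\succeq0$, with $C$ universal,

$$\Pi_0(A,\Sigma)\preceq d\,\Pi_m(A,\Sigma),\qquad 
\operatorname{tr}\Pi_0(A,\Sigma)\le C\sqrt{1+m\|A\|}\,\operatorname{tr}\Pi_m(A,\Sigma).$$

The first inequality, together with $r(m)\le2\mu$ and (2), gives $S\le2d$. The second gives $S\le3C\sqrt\kappa$, because
$$\sqrt{1+m\|A\|}\;r(m)\le2\mu+\sqrt{\mu\|A\|}.$$
For symmetric $A$, equation (7) shows that $\operatorname{tr}\Pi_m$ does not depend on $m$. Hence $S=2$. This proves part 1.

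For parts 2 and 3, we use similarity transformations that turn a directional error into a Euclidean one. See Appendix C.

### 3.4 Proof Outline for Theorem 2.4

Here we need estimates that are uniform near the bottom of the spectrum.

**Lemma 5.** Let $\beta=0$ and $\lambda,\lambda'\in(0,1/\alpha]$. Set $a=\infty$ if $\eta=1$.

1. $p_n(\lambda)^2\le2$ and $|h_n(\lambda)|\le\sqrt2\min\{\alpha(n+1),a\}$. Also, $\sum_{j<n}h_j(\lambda)=(1-p_n(\lambda))/\lambda$.
2. If $\eta<1$, then $\sum_jh_j(\lambda)^2\le a/\lambda$.
3. If $\frac13\le\eta<1$, then
$$0<\sum_jh_j(\lambda)h_j(\lambda')\le\frac{a}{\sqrt{\lambda\lambda'}\,\big(1+\hat m(\sqrt\lambda-\sqrt{\lambda'})^2\big)}.$$

Part 3 shows that noise injected at one state produces a variance of only $O(\sqrt\alpha)$ at any state. SHB can therefore take $\alpha$ of order $\epsilon^2$, while TD(0) takes $\alpha$ of order $\epsilon$.

To remove the bias, the reward must propagate to distance $\sqrt H$. This takes about $H/\alpha$ steps under TD(0), but only about $\sqrt{H/\alpha}$ steps under SHB. Appendix D proves these claims and controls the feedback of the error into the noise.

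## 4 Concluding Remarks

Momentum can save a factor $\sqrt\kappa$ in samples even when noise dominates, with no change to Polyak's method. For a fixed finite-dimensional problem and small $\epsilon$, no tuning of (1) saves more than order $\min\{d,\sqrt\kappa\}$ in Euclidean error.

The usual negative conclusion is correct for the Euclidean error of a symmetric problem, where the saving is exactly two. It fails for individual coordinates of the same problem, for non-normal matrices, and for value estimation by TD learning. Extending the comparison to nonlinear problems and to Markovian sampling remains open.

# Appendix

## A Comparison with Recent Works

### A.1 Comparison with Ganesh et al. (2021)

Iteration (1) and the notion of sample complexity are theirs. Theorem 2.1 confirms their order $\epsilon^{-1}\log(1/\epsilon)$ for each fixed finite-dimensional problem. Their comparison treats the conditioning of the eigenvectors as a constant, and it identifies the lower and upper noise bounds. Theorem 2.3 shows that these factors hide an unbounded advantage of momentum.

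### A.2 Comparison with small-step equivalences

Yuan et al. (2016) and Lee et al. (2026) let the step size vanish with $\eta$ bounded away from one. Wang et al. (2024) allow $\eta\to1$, but slowly enough that $\hat m\to0$. All of these correspond to $m=0$ in Theorem 2.1. Our gains occur at $m\asymp1/\mu$.

### A.3 Earlier covariance formulas

For symmetric $A$, the stationary covariance equation of SHB is known. Liu et al. (2021) give the discrete version, which is (16) below. The operator in (6) appears in Cowsik et al. (2022), who use it to study drift along a manifold of minimizers. We rederive both formulas and do not claim them as new.

Estimate (13) is an analogue of the local smoothing estimates of scattering theory (Kato, 1966). To our knowledge, Lemma 4 and the four theorems are new.

## B Proof of Theorem 2.1

The characteristic polynomial of (4) is $\chi(z,\lambda)=(z-1)(z-\eta')+\alpha\lambda z$. For $\eta<1$,

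$$\alpha^{-1}\chi(1+a\zeta,\lambda)=\hat m\zeta^2+\big(1+a\lambda(1+\eta\beta)\big)\zeta+\lambda. \tag{8}$$

Suppose that, for every eigenvalue, both roots lie in the open unit disc. Then $\sum_jh_j(A)z^{-j}=\alpha z^2\chi(z,A)^{-1}$ on the unit circle. Parseval's identity gives

$$\frac1a\sum_{j\ge0}h_j(A)\Sigma_0h_j(A)^T=\frac1{2\pi}\int_{|\omega|\le\pi/a}\hat R\,\Sigma_0\hat R^*\,d\omega,\qquad \hat R(\omega)=\alpha\,\chi(e^{ia\omega},A)^{-1}. \tag{9}$$

If $a\to0$ and $\hat m$ tends to an admissible $m$, then (8) shows that $\hat R\to R_m$ uniformly on bounded intervals.

**Lower bound.** It suffices to consider tunings as in Lemma 1, along the subsequence given there. The proof of that lemma shows that their roots lie in the open unit disc.

Restrict the integral in (9) to a bounded interval, pass to the limit, and then enlarge the interval. Since $\Phi$ is continuous and monotone on positive semidefinite matrices, letting $n\to\infty$ in (5) gives $\epsilon\ge a(V(m)-o(1))$. Lemma 1 now yields

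$$N\ge(1-o(1))\,\frac{V(m)}{2r(m)}\,\frac{\log(1/\epsilon)}\epsilon .$$

For SGD, $\hat m=a\to0$, so $m=0$.

**Upper bound.** Fix an admissible $m$, take $\beta=0$, and let $a\to0$. If $m>0$, set $\alpha=a^2/m$ and $\eta=1-a/m$. If $m=0$, set $\alpha=a$ and $\eta=0$.

For $m>0$, the noiseless update of $\big(x_n-x^*,\,(x_n-x_{n-1})/a\big)$ has matrix $e^{a\mathcal B}+O(a^2)$, where

$$\mathcal B=\begin{pmatrix}0&I\\-A/m&-I/m\end{pmatrix}.$$

For $m=0$, the same holds for $x_n-x^*$ with $\mathcal B=-A$. In both cases, the largest real part of an eigenvalue of $\mathcal B$ is $-r(m)$.

Given $0<r'<r''<r(m)$, choose a norm in which $e^{t\mathcal B}$ contracts by $e^{-r''t}$. For small $a$, the update then contracts by $e^{-r'a}$. Hence $\mathrm{bias}_n\le Ce^{-r'an}$, with $C$ independent of $a$ and $n$.

For the variance, write $z=e^{ia\omega}=1+a\zeta$. Then $|\zeta|\ge2|\omega|/\pi$ for $|\omega|\le\pi/a$, and
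$$\hat R^{-1}=\hat m\zeta^2+\zeta+zA.$$
If $m>0$, then $|\hat m\zeta^2+\zeta|\ge|\zeta|$ once $|\zeta|\ge2/m$. If $m=0$, then $\hat m\zeta^2+\zeta=z\zeta$. Together with local uniform convergence, this gives $\|\hat R(\omega)\|\le C/(1+|\omega|)$. By dominated convergence in (9), the variance term in (5) is at most $a(V(m)+o(1))$ for all $n$.

Fix $\delta\in(0,1)$ and take $a=(1-\delta)\epsilon/V(m)$. For small $\epsilon$, we have $\mathcal E_n\le\epsilon$ whenever
$$n\ge\frac{\log(1/\epsilon)+O(1)}{2r'a}.$$
Let $\delta\downarrow0$ and $r'\uparrow r(m)$, and then optimize over $m$. ∎

## C Proof of Theorem 2.3

Part 1 was proved in Section 3.3. The examples use two facts. First, for invertible $D$,

$$\Pi_m(DAD^{-1},D\Sigma D^T)=D\,\Pi_m(A,\Sigma)\,D^T. \tag{10}$$

Second, $S\ge2V(0)/V(m_*)$ when the spectrum is real, by (2) and Lemma 2.

### C.1 Proof of part 2

Let $T$ be the tridiagonal matrix with entries $-1,2,-1$, and put $\phi_i=i\pi/(2d+2)$. The eigenvalues of $T$ are $\lambda_i=4\sin^2\phi_i$. The $j$th entry of its $i$th unit eigenvector is $\sqrt{2/(d+1)}\sin(2j\phi_i)$. In particular, $\mu\asymp d^{-2}$ and $\sqrt\mu\le\pi/(d+1)$.

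For $v=e_1$, with the convention $\lambda_0=0$, the weights satisfy

$$w_i=\frac{2\cos^2\phi_i}{d+1}\le\frac{\pi\cos\phi_i}{d+1}\le\sqrt{\lambda_i}-\sqrt{\lambda_{i-1}} .$$

Each window in the definition of $B_{\rm mom}$ has length $\sqrt\mu$ in the variable $\sqrt\lambda$. Bound its first weight by $2/(d+1)$ and telescope the others. This gives $B_{\rm mom}\le6/d$.

Since $|\sin k\theta|\le k|\sin\theta|$, the weights for $v=e_k$ are at most $k^2$ times those for $e_1$. Lemma 3 gives the first bound below. The second follows from (7), since $\lambda_i+\lambda_j\le8$:

$$\|\Pi_{m_*}(T,e_ke_k^T)\|\le\frac{Ck^2}d,\qquad e_1^T\Pi_0(T,e_1e_1^T)\,e_1\ge\frac18 .$$

Together with $S\le2d$, these bounds prove the claim in Remark 1.

Now let $D=\operatorname{diag}(2^{-j})$. The problem in part 2 has $A=DTD^{-1}$ and $\Sigma=D^4$. Its eigenvalues are distinct and positive, and $2\le\|A\|\le\frac92$. Hence $\kappa\asymp d^2$. By (10),

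$$V(m)=\sum_{j,k=1}^d4^{-j-k}\,e_j^T\Pi_m(T,e_ke_k^T)\,e_j .$$

It follows that $V(0)\ge1/128$ and $V(m_*)\le C/d$. Thus $S\ge cd$, and part 1 gives $S\le2d$. ∎

### C.2 Proof of part 3

Let $k=d-2$. Take $\Delta=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_k,\Lambda)$, where $0<\mu<1<\lambda_1<\dots<\lambda_k<\Lambda$. The vectors
$$u=(0,1,\dots,1,1)^T,\qquad v=(0,1,\dots,1,-k)^T$$
are orthogonal. Let $D_t$ be the symmetric matrix with eigenvalue $t$ on $v$, eigenvalue $1/t$ on $u$, and eigenvalue one on their orthogonal complement.

Take $A=D_t\Delta D_t^{-1}$ and $\Sigma=I$. By (10), as $t\to\infty$,

$$t^{-4}V(m)=\operatorname{tr}\big[t^{-2}D_t^2\;\Pi_m(\Delta,t^{-2}D_t^{-2})\big]\longrightarrow\frac{F(m)}{\|u\|^2\|v\|^2},\qquad F(m)=v^T\Pi_m(\Delta,uu^T)\,v .$$

Next let $\mu\to0$, so that $m_*\to\infty$. By (7), $F(0)$ does not depend on $\mu$, and

$$F(0)=\sum_{i,j=1}^k\frac1{\lambda_i+\lambda_j}+O(k^2/\Lambda),\qquad 
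F(m_*)\longrightarrow\sum_{i=1}^k\frac1{2\lambda_i}+\frac{k^2}{2\Lambda}.$$

Finally, let $\Lambda\to\infty$ and let every $\lambda_i\to1$. The two expressions tend to $k^2/2$ and $k/2$. Therefore $\sup S\ge2k=2d-4$. ∎

## D Proof of Theorem 2.4

Constants in this appendix depend only on $\ell$.

### D.1 Preliminaries

Let $P$ be the transition operator. Then (3) is iteration (1) with $A=I-P$, $b=\mathbf 1_{\{0\}}$ and $\beta=0$. The operator $A$ is the Fourier multiplier
$$\lambda(\xi)=\frac1\ell\sum_{i=1}^\ell(1-\cos\xi_i)\in[0,2].$$
Let $\nu$ be the law of $\lambda(\xi)$ for $\xi$ uniform on $[-\pi,\pi]^\ell$. We claim that

$$\nu(d\lambda)\le C\lambda^{\ell/2-1}\,d\lambda. \tag{11}$$

Indeed, $\nu$ is the $\ell$-fold convolution of the density $1/(\pi\sqrt{y(2/\ell-y)})$ on $(0,2/\ell)$. This density lies in $L^{3/2}$, so Young's inequality shows that $\nu$ has a bounded density for $\ell\ge3$. On $(0,1/\ell)$, each factor is at most $Cy^{-1/2}$. Convolving these bounds gives (11) there.

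In particular, $\int\lambda^{-1}d\nu<\infty$, and $x^*$ has Fourier transform $1/\lambda$. We also use the standard Green's function bound $x^*(s)\ge c(1+|s|)^{2-\ell}$ (Lawler and Limic, 2010, Theorem 4.3.1).

Write $\bar x_n=\mathbb Ex_n$ and $y_n=x_n-\bar x_n$. Then $\bar x_n=q_n(A)b$, where $q_n=\sum_{j<n}h_j$.

Let $\Gamma f(u)$ be the variance of $f$ at a uniformly random neighbour of $u$. It is a positive semidefinite quadratic form in $f$, so $\mathbb E\Gamma x_k=\Gamma\bar x_k+\mathbb E\Gamma y_k$. Given the past, the coordinates of $M_{k+1}$ are independent, with variances $\Gamma x_k(u)$. Writing $h_j(s,u)$ for the entries of $h_j(A)$, we obtain

$$\mathbb Ey_n(s)^2=\sum_{k=0}^{n-1}\sum_uh_{n-1-k}(s,u)^2\;\mathbb E\Gamma x_k(u). \tag{12}$$

By Fourier inversion, $h_j(s,u)=\int h_j\,d\nu_{s,u}$ for signed measures with $|\nu_{s,u}|\le\nu$ and $\nu_{s,s}=\nu$.

### D.2 Upper bounds

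Let $\delta>0$ be small. For SHB, take

$$\lambda_0=\delta^{1/(\ell-2)},\qquad\alpha=\delta^2,\qquad\eta=\big(1-\delta\sqrt{\lambda_0}\big)^2 .$$

Then $a\le\delta/\sqrt{\lambda_0}\le\sqrt\delta$. By (11), $\int_0^{\lambda_0}\lambda^{-1}d\nu\le C\sqrt\delta$.

**Step 1: Dispersion.** Apply Lemma 5(3) and substitute $x=\sqrt\lambda$, $y=\sqrt{\lambda'}$. Since $\nu$ has a bounded density, all $s,u$ satisfy

$$\sum_jh_j(s,u)^2\le Ca\iint_{[0,\sqrt2]^2}\frac{dx\,dy}{1+\hat m(x-y)^2}\le\frac{Ca}{\sqrt{\hat m}}=C\delta. \tag{13}$$

Lemma 5(2) justifies exchanging the sum and the integrals.

We also use the cruder bound $h_j(s,u)^2\le\rho_j:=\int h_j^2\,d\nu$. By Lemma 5(2), $\sum_j\rho_j\le Ca\le C\sqrt\delta$.

**Step 2: Transients.** For $\lambda\in[\lambda_0,2]$, both characteristic roots have modulus $\sqrt\eta$. On this interval,
$$|h_n|\le\alpha(n+1)\eta^{n/2},\qquad|p_n|\le(2n+1)\eta^{n/2}.$$
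Let $n_1=\lceil C_1\delta^{-1}\lambda_0^{-1/2}\log(1/\delta)\rceil$, with $C_1$ large. Then $\sup_{n\ge n_1}|p_n|\le\delta$ and $\sum_{j\ge n_1}h_j^2\le\delta$ on $[\lambda_0,2]$.

On $(0,\lambda_0)$, use parts 1 and 2 of Lemma 5. Combining the two ranges gives

$$\int\frac{|p_n|+p_n^2}{\lambda}\,d\nu\le C\sqrt\delta\quad(n\ge n_1),\qquad\sum_{j\ge n_1}\rho_j\le C\delta. \tag{14}$$

The Fourier transform of $x^*-\bar x_n$ is $p_n/\lambda$. Hence the squared bias is at most $C\delta$ at every state, for all $n\ge n_1$.

**Step 3: Feedback into the noise.** We have $\Gamma f(u)\le\frac1{2\ell}\sum_{u'\sim u}(f(u')-f(u))^2$. Parseval's identity for these differences bounds $\sum_u\Gamma f(u)$ by twice the average of $\lambda|\hat f|^2$ over $\xi$. In particular, $\sum_u\Gamma x^*(u)\le C$.

Write
$$\mathbb E\Gamma x_k\le2\Gamma x^*+\psi_k,\qquad\psi_k=2\Gamma(x^*-\bar x_k)+\mathbb E\Gamma y_k .$$
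With $D_k=\mathbb E\langle y_k,Ay_k\rangle$, the same Parseval bound gives

$$\sum_u\psi_k(u)\le4\int\frac{p_k^2}\lambda\,d\nu+2D_k. \tag{15}$$

By translation invariance and Lemma 5,

$$D_n=\sum_{k<n}\Big(\int\lambda h_{n-1-k}^2\,d\nu\Big)\sum_u\mathbb E\Gamma x_k(u)\le a\Big(C+2\max_{k<n}D_k\Big).$$

Since $a\le\frac14$, induction yields $D_n\le2Ca$. By (14) and (15), $\sum_u\psi_k(u)$ is therefore bounded for all $k$, and is $O(\sqrt\delta)$ for $k\ge n_1$.

**Step 4: Conclusion.** Let $n\ge2n_1$. In (12), the term $2\Gamma x^*$ contributes at most $C\delta$, by (13). The terms $\psi_k$ contribute at most

$$C\sqrt\delta\sum_j\rho_j+C\sum_{j\ge n_1}\rho_j\le C\delta,$$

where the two sums account for $k\ge n_1$ and $k<n_1$. Thus $\mathcal E_n\le C\delta$. Taking $\delta=\epsilon/C$ proves the upper bound for SHB.

For TD(0), take $\eta=0$ and $\alpha=a=\delta$. The bound $C\delta$ in (13) now follows directly from $\sum_j\rho_j\le Ca$. Since $p_n=(1-\delta\lambda)^n$ and $h_n=\delta p_n$, estimate (14) holds with $n_1=\lceil C_1\delta^{-1}\lambda_0^{-1}\log(1/\delta)\rceil$. Steps 3 and 4 are unchanged.

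### D.3 Lower bounds

Let $(\alpha,\eta)$ have sample complexity $N<\infty$. Then $|\bar x_n-x^*|\le\sqrt\epsilon$ at every state, for all $n\ge N$.

**Step 1: The noise forces small steps.** By transience, $x^*$ has a strict maximum at the origin. Hence $\Gamma x^*(e_1)>0$. For small $\epsilon$, it follows that $\mathbb E\Gamma x_k(e_1)\ge\Gamma\bar x_k(e_1)\ge c$ for all $k\ge N$.

Keep only $s=u=e_1$ in (12), and let $n\to\infty$. This gives
$$\sum_j\Big(\int h_j\,d\nu\Big)^2\le C\epsilon .$$
The term $j=0$ shows that $\alpha\le\frac12$ for small $\epsilon$. Thus Lemma 5 applies on $(0,2]$.

Put $\theta=\min\{a,\sqrt\alpha\}$ and $\tau=1-\theta$. For $\lambda\in(0,2]$,

$$\sum_jh_j(\lambda)\tau^j=\frac{\alpha}{\theta(1-\eta\tau)+\alpha\lambda\tau}\ge\frac1{\theta(\gamma+\theta)/\alpha+2}\ge\frac14 .$$

Integrating against $\nu$ and applying Cauchy–Schwarz gives $\frac1{16}\le C\epsilon/\theta$. Therefore $\min\{a,\sqrt\alpha\}\le C\epsilon$.

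**Step 2: The reward must propagate.** Let $f$ be the uniform probability vector on a cube of side $R=\lfloor c_1\sqrt H\rfloor$. Choose $c_1$ so small that $x^*(s-u)\ge2\sqrt\epsilon$ for all $s,u$ in the cube. For these pairs, $\bar x_N(s-u)\ge x^*(s-u)/2\ge cR^{2-\ell}$.

Lemma 5(1) now gives

$$cR^{2-\ell}\le\sum_{s,u}f(s)f(u)\,\bar x_N(s-u)=\langle f,q_N(A)f\rangle\le\sqrt2\,\min\{\alpha N^2,aN\}\,R^{-\ell}.$$

Hence $\min\{\alpha N^2,aN\}\ge cH$.

If $a\le C\epsilon$, then $N\ge cH/\epsilon$. If $\sqrt\alpha\le C\epsilon$, then $N\ge c\sqrt H/\epsilon$. By Step 1, one of these cases applies. For TD(0), $a=\alpha\le\sqrt\alpha$, so the first case applies. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Constants here may depend on the problem. Fix an eigenvalue $\lambda$. By (5),

$$\sum_j|h_j(\lambda)|^2\le C_0\epsilon,\qquad\sup_{n\ge N}|p_n(\lambda)|\le C_0\sqrt\epsilon .$$

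This uses $\Sigma\succ0$ under (E), and the nonzero projection of $v$ on each eigenspace under (D).

Let $z_1,z_2$ be the roots of $\chi(\cdot,\lambda)$, labelled so that $|1-z_1|\le|1-z_2|$. The generating function of $(h_j)$ is

$$\sum_jh_j\tau^j=\frac\alpha{(1-z_1\tau)(1-z_2\tau)}=\frac\alpha{(1-\tau)(1-\eta'\tau)+\alpha\lambda\tau}.$$

Square summability forces $|z_1|,|z_2|<1$.

**The variance constraint.** Take $\tau=1-\theta$ with $0<\theta<1$. By Cauchy–Schwarz, the generating function has modulus at most $\sqrt{C_0\epsilon/\theta}$. Since $|1-\eta'\tau|\le\theta+\gamma+\alpha|\lambda|$, taking reciprocals gives

$$\sqrt{\frac\theta{C_0\epsilon}}\le\frac{\theta(\theta+\gamma)}\alpha+|\lambda| .$$

The choice $\theta=C_0(1+|\lambda|)^2\epsilon$ shows that $\alpha=O(\epsilon(\gamma+\epsilon))$.

**The bias constraint.** Recursion (4) gives $p_n-z_2p_{n-1}=(1-z_2)z_1^n$. Multiply by $\bar z_2^{\,n-N-1}$ and sum over $n>N$:

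$$\frac{(1-z_2)z_1^{N+1}}{1-z_1\bar z_2}=-z_2p_N+(1-|z_2|^2)\sum_{n>N}p_n\bar z_2^{\,n-N-1}.$$

The right side has modulus at most $3\sup_{n\ge N}|p_n|$. Also, $|1-z_1\bar z_2|\le2|1-z_2|$. Hence
$$|z_1|^{N+1}\le6C_0\sqrt\epsilon .$$

Since $N=O(\epsilon^{-1}\log(1/\epsilon))$, it follows that $1-|z_1|\ge c\epsilon$. On the other hand,
$$1-|z_1|\le\operatorname{Re}(2-z_1-z_2)\le\gamma+2\alpha|\lambda| .$$
Together with the variance constraint, this gives $\gamma\ge c'\epsilon$. Consequently, $a=O(\epsilon)$ and $\hat m=a/\gamma=O(1)$.

**The limit.** Pass to a subsequence with $\hat m\to m$. By (8), along a further subsequence, $(z_1-1)/a$ converges to a root $\zeta_\lambda$ of least modulus of $m\zeta^2+\zeta+\lambda$.

If $m=0$, this is the only root. If $m>0$, the two roots sum to the negative real number $-1/m$, so the root of least modulus has the largest real part. In both cases,
$$-\log|z_1|=a\big(-\operatorname{Re}\zeta_\lambda+o(1)\big).$$

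The left side is at least $c\epsilon$, and $a=O(\epsilon)$. Thus $\operatorname{Re}\zeta_\lambda<0$. This holds for every eigenvalue, so $m$ is admissible. Finally, apply $|z_1|^{N+1}\le6C_0\sqrt\epsilon$ to an eigenvalue attaining $r(m)$. ∎

### E.2 Proof of Lemma 2

For $m=0$, equation (6) is the Lyapunov equation. For $m>0$, let $G$ solve
$$mG''+G'+AG=0,\qquad G(0)=0,\quad G'(0)=I/m .$$
It decays exponentially, and its Fourier transform is $R_m$. By Plancherel's theorem, $\Pi=\int_0^\infty G\Sigma G^T\,dt$.

Put $J=\int_0^\infty G'\Sigma G^T\,dt$ and $W=\int_0^\infty G'\Sigma G'^T\,dt$. Integration by parts gives $J^T=-J$. Multiplying the differential equation by $\Sigma G^T$ and integrating gives $mW=J+A\Pi$. Hence

$$2mW=A\Pi+\Pi A^T,\qquad 2J=\Pi A^T-A\Pi .$$

Now multiply the equation by $\Sigma G'^T$, add the transpose and integrate. This gives $\Sigma=2mW+m(JA^T-AJ)$, which is (6).

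For the rates, take an eigenvalue with real part $\mu$. Write its two roots as $-u_1-iy$ and $-u_2+iy$, with $0<u_1\le u_2$. Then
$$u_1+u_2=\frac1m,\qquad\mu=m(u_1u_2+y^2).$$
Thus $\mu\ge u_1/2$ and $\mu\ge mu_1^2$. Since $r(m)\le u_1$, both bounds follow.

If $\lambda\ge\mu$ is real and $m=m_*$, the roots are $-2\mu\big(1\pm i\sqrt{\lambda/\mu-1}\big)$. ∎

### E.3 Proof of Lemma 3

Choose the signs of the eigenvectors so that $v_i\ge0$. By (7), the entries of $\Pi_m(A,vv^T)$ are $\sqrt{w_iw_j}\,\Psi_m(\sqrt{\lambda_i},\sqrt{\lambda_j})$, where

$$\Psi_m(x,y)=\frac{xy}{x^2+y^2+\frac m2(x-y)^2(x+y)^2}\le\frac1{2(1+m(x-y)^2)} .$$

**Upper bounds.** Partition the indices into blocks $I_j$ of weight at most $B$. Suppose that $\Psi_m\le g_{j-k}$ on $I_j\times I_k$. For any vector $f$, Cauchy–Schwarz and Young's inequality give

$$f^T\Pi_mf\le B\sum_{j,k}g_{j-k}\|f_{I_j}\|\,\|f_{I_k}\|\le B\Big(\sum_lg_l\Big)\|f\|^2 .$$

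For $m=0$, use the blocks defining $B_{\rm SGD}$. Since $\Psi_0\le\min\{x/y,y/x\}$, we may take $g_l=2^{-(|l|-1)_+/2}$.

For $m=m_*$, use the blocks defining $B_{\rm mom}$, and take $g_l=1/\big(2+\frac12(|l|-1)_+^2\big)$. Both sequences are summable.

**Lower bounds.** If $\frac12\le x/y\le2$ and $m(x-y)^2\le1$, then $\Psi_m(x,y)\ge\frac15$. Suppose these conditions hold throughout an index set $I$. Testing with $f_i=\sqrt{w_i}\,\mathbf 1_{i\in I}$ gives
$$\|\Pi_m\|\ge\frac15\sum_{i\in I}w_i .$$

For $m=0$, take $I$ to be the heaviest octave. For general $m$, cut the heaviest window into $1+\lfloor\sqrt{m\mu}\rfloor$ equal intervals in the variable $\sqrt\lambda$, and take the heaviest piece. ∎

### E.4 Proof of Lemma 4

By continuity, we may assume $\Sigma\succ0$. We may also assume $m>0$. Then $\Pi=\Pi_m(A,\Sigma)$ is positive definite.

**The dimension bound.** Let $\mathcal LX=AX+XA^T$, so that $\mathcal L^{-1}X=\int_0^\infty e^{-tA}Xe^{-tA^T}dt$. Equation (6) can be written as
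$$\Sigma=\mathcal L\Pi+\frac m2\mathcal L^2\Pi-2mA\Pi A^T .$$
Apply $\mathcal L^{-1}$, multiply by $\Pi^{-1}$ and take the trace:

$$\operatorname{tr}(\Pi^{-1}\Pi_0)=d+m\operatorname{tr}A-2m\int_0^\infty\big\|\Pi^{-1/2}Ae^{-tA}\Pi^{1/2}\big\|_F^2\,dt .$$

By Schur triangularization, the squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. The integral is therefore at least
$$\sum_i\frac{|\lambda_i|^2}{2\operatorname{Re}\lambda_i}\ge\frac12\operatorname{tr}A .$$
Hence $\operatorname{tr}(\Pi^{-1}\Pi_0)\le d$, which implies $\Pi_0\preceq d\,\Pi$.

**The condition number bound.** We use Carleson's embedding theorem (Garnett, 2007, Chapter II) in the following form. Let $\sigma$ be a measure on the right half-plane. Suppose every square of side $h$ based on the imaginary axis has measure at most $\sqrt2\,h$. Then, for all $f$ in the Hardy space $H^2$,
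$$\int|f|^2\,d\sigma\le C\int_{\mathbb R}|f(i\omega)|^2\,d\omega ,$$
with $C$ universal.

Let $L=\|A\|$ and $F(z)=(z+A)^{-1}\Sigma^{1/2}$. Elementary resolvent bounds give

$$\int_{|y|>2L}\|F(iy)\|_F^2\,dy\le\frac{2\operatorname{tr}\Sigma}L,\qquad 
\int_{|y|\le2L}\|F(iy)\|_F^2\,dy\ge\frac{4\operatorname{tr}\Sigma}{9L}.$$

Thus $2\pi\operatorname{tr}\Pi_0$ is at most six times the second integral.

Since $m$ is admissible, the entries of $\tilde F(\zeta)=F(\zeta+m\zeta^2)$ belong to $H^2$. Moreover, $F(iy)=\tilde F(\varphi(y))$, where
$$\varphi(y)=\frac{\sqrt{1+4miy}-1}{2m}.$$
The point $1+2m\varphi(y)$ traces the right branch of the hyperbola $X^2-Y^2=1$. So $\varphi$ traces a 1-Lipschitz graph over the imaginary axis, lying in the closed right half-plane. Its arc length satisfies the hypothesis of Carleson's theorem.

For $|y|\le2L$, we have $|\varphi'(y)|=|1+4miy|^{-1/2}\ge(1+8mL)^{-1/2}$. Therefore

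$$\int_{|y|\le2L}\|F(iy)\|_F^2\,dy\le\sqrt{1+8mL}\int_\varphi\|\tilde F\|_F^2\,|d\zeta|\le2\pi C\sqrt{1+8mL}\;\operatorname{tr}\Pi .$$

This proves the second inequality. ∎

### E.5 Proof of Lemma 5

**Part 1.** Write (4) as
$$\frac{1+\eta}2(p_{n+1}-2p_n+p_{n-1})+\frac\gamma2(p_{n+1}-p_{n-1})+\alpha\lambda p_n=0 .$$
Multiplying by $p_{n+1}-p_{n-1}$ shows that
$$E_n=\frac{1+\eta}2(p_n-p_{n-1})^2+\alpha\lambda\,p_np_{n-1}$$
is nonincreasing. We have $E_0=\alpha\lambda$, and completing the square gives $E_n\ge\alpha\lambda(1-\alpha\lambda/2)p_n^2$. Hence $p_n^2\le2$.

Comparing initial values in (4) gives
$$h_n=\eta h_{n-1}+\alpha p_n,\qquad\lambda h_n=p_n-p_{n+1}.$$
These identities yield the other two claims.

**Parts 2 and 3.** Since $\eta<1$ and $0<\alpha\lambda,\alpha\lambda'\le1$, the characteristic roots lie in the open unit disc. Abbreviate $h_j=h_j(\lambda)$ and $h_j'=h_j(\lambda')$. Let $\phi=1+\eta-\alpha\lambda$ and $\phi'=1+\eta-\alpha\lambda'$, and set
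$$g=\sum_jh_jh_j',\qquad g_+=\sum_jh_jh'_{j-1},\qquad g_-=\sum_jh_{j-1}h'_j .$$

Recursion (4) gives

$$g_+=\phi g-\eta g_-,\qquad g_-=\phi'g-\eta g_+,\qquad g-\alpha^2=(\phi\phi'+\eta^2)g-\eta\phi g_+-\eta\phi'g_- .$$

Eliminating $g_+$ and $g_-$ yields

$$g=a\Big[\lambda+\lambda'+\frac{\eta\,\hat m}{1+\eta}(\lambda-\lambda')^2-\frac{\alpha\lambda\lambda'}{1+\eta}\Big]^{-1}. \tag{16}$$

Now $\alpha\lambda\lambda'\le(\lambda+\lambda')/2$. Taking $\lambda=\lambda'$ proves part 2.

If $\eta\ge\frac13$, the bracket in (16) is at least

$$\frac{\lambda+\lambda'}2+\frac{\hat m}4(\lambda-\lambda')^2\ge\sqrt{\lambda\lambda'}\,\Big(1+\hat m\big(\sqrt\lambda-\sqrt{\lambda'}\big)^2\Big).$$

This proves part 3. ∎
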